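# Sensor Selection for Hypothesis Testing in Matérn Fields: Near-Optimal Error Exponents in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study sensor selection under a budget for testing between two Gaussian hypotheses that may differ in both mean and covariance. Each of $n$ sensors in $\mathbb R^d$ measures a linear combination of $q$ independent Matérn fields plus its own noise. The coefficients, means and costs may vary from sensor to sensor. Fix the dimension, a bound on the smoothness, the false-alarm rate and $\varepsilon>0$. We give a deterministic algorithm that respects the budget and the false-alarm rate and has miss probability at most $e^{\varepsilon}(P_m^*)^{1-\varepsilon}$, where $P_m^*$ is the optimum. It runs in time $\exp(O((q\log n\Delta)^c))$, where $c$ is a constant and $\Delta$ bounds the dynamic range of the instance. This is quasi-polynomial when $q$ and $\log\Delta$ are polylogarithmic in $n$. Conditioning affects the running time but not the accuracy. We also show that approximating $P_m^*$ within a factor $2^n$ is NP-hard for a single planar field. Under the Exponential Time Hypothesis, a running time exponential in a power of $q$ is necessary.**

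## I. INTRODUCTION

A detection system is judged by its error probabilities. When measurements are correlated, these probabilities depend on the chosen sensors in a complicated way. A sensor may be useful because it sees the signal, because it cancels noise at another sensor, or because its correlation with other sensors changes between the hypotheses. Work on sensor selection has therefore concentrated on divergences that stand in for the error probabilities [1]–[4]. We summarize the closest results.

Ye and Sundaram [1] formulated Sensor Selection for the Neyman-Pearson detector (SSNP) and proved it NP-hard. For a diagonal null covariance and unit costs, they bounded the greedy ratio for the Kullback-Leibler (KL) surrogate. Their bound depends on the means, the variances and the smallest eigenvalue of the alternative covariance. They give no guarantee for the miss probability.

Bajovic, Sinopoli and Xavier [2] proved hardness for the KL and Chernoff surrogates and proposed a relaxation. Chepuri and Leus [3] developed convex relaxations. Coutino, Chepuri and Leus [4] obtained a greedy bound for equal covariances that depends on the condition number. For unequal covariances, their method guarantees local optimality.

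Related results concern estimation. Das and Kempe [5] gave an approximation scheme for regression with covariances of constant bandwidth. Mahalanabis and Štefankovič [6] gave one for prediction in Markov fields of bounded treewidth. For spatial fields, Krause, Singh and Guestrin [7] analyzed greedy maximization of mutual information, and Pázman, Hainy and Müller [8] gave convex upper bounds for regression designs. We know of no earlier approximation guarantee for the miss probability itself with spatially correlated sensors and unequal covariances.

Our contributions are as follows. For sensors that observe Matérn fields of bounded smoothness in fixed dimension, we approximate the optimal miss exponent $-\log P_m^*$ to within a factor $1-\varepsilon$ and an additive $\varepsilon$. The algorithm is quasi-polynomial when the number of fields and the logarithm of the dynamic range are polylogarithmic. The same computation covers all false-alarm rates at once, with a similar loss in both exponents, and it covers both KL distances. We also prove lower bounds that explain the form of the guarantee and the dependence on the number of fields.

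The main step shows that every sensor set can be thinned into well-separated clusters, at all scales, while nearly preserving all of its Rényi divergences of order between zero and one. This is delicate because deleting sensors can destroy cancellations on which the detector relies. We repair those cancellations locally.

Several ingredients are borrowed. Random shifting is due to Hochbaum and Maass [9], and hierarchical clusterings with margins appear in [10], [11]. The low-rank expansion between separated clusters is that of multipole methods [12]. Dynamic programming over rounded matrices is used in [5], [6]. Part of Lemma 1 uses the tilting argument of [13].

### A. Notation and terminology

For $S\subseteq\{1,\dots,n\}$, we write $\theta_S$ for a subvector, $\Sigma_S$ for a principal submatrix, and $\mathbb R^S$ for the vectors supported on $S$. The symbol $\preceq$ denotes the positive semi-definite order, $\|\cdot\|_F$ the Frobenius norm, and $B(x,r)$ a closed Euclidean ball. Multi-indices are denoted by $\mu$, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the dimension $d$ and the smoothness bound $\bar\nu$ defined below.

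## II. PROBLEM FORMULATION

Sensor $i\in\{1,\dots,n\}$ has location $x_i\in\mathbb R^d$ and cost $\omega_i\ge0$. Let $Z_1,\dots,Z_q$ be independent zero-mean Gaussian fields with Matérn covariances [14]

$$K_l(x)=c_l\int_{\mathbb R^d}e^{\mathrm i\xi\cdot x}(\kappa_l^2+|\xi|^2)^{-\sigma_l}\,d\xi,\qquad \sigma_l=\nu_l+d/2 .$$

Here $\nu_l>0$ is the smoothness, $\kappa_l>0$ is the inverse range, and $c_l$ makes $K_l(0)=1$. The case $\nu_l=1/2$ is the exponential covariance $e^{-\kappa_l|x|}$. Under hypothesis $H_h$, for $h=0,1$, the measurements are

$$X_i=\theta_{h,i}+\sum_{l=1}^q a_{h,l,i}Z_l(x_i)+\tau_{h,i}W_i, \tag{1}$$

where the $W_i$ are standard normal and independent of each other and of the fields. Let $\Sigma_h$ be the covariance under $H_h$, and put $\theta=\theta_1-\theta_0$.

*Assumption 1:* All $\nu_l\le\bar\nu$. The *dynamic range* $\Delta\ge2$ satisfies

$$|\theta_{h,i}|,\ |a_{h,l,i}|,\ |\tau_{h,i}|\le\Delta,\qquad \Sigma_h\succeq\Delta^{-1}I,\qquad \Delta^{-1}\le|x_i-x_k|\le\Delta\quad(i\ne k).$$

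□

A set $S$ is *feasible* if $\sum_{i\in S}\omega_i\le\Omega$, where $\Omega$ is the budget. Let $P_m(S,\alpha)$ be the least miss probability of a possibly randomized test that uses $X_S$ and has false-alarm probability at most $\alpha$.

*Problem 1:* (SSNP) Given the model (1), the costs, the budget and $\alpha$, find a feasible $S$ that minimizes $P_m(S,\alpha)$. Denote the minimum by $P_m^*$. □

Running times count operations on real numbers, including evaluations of the kernels. An evaluation of $P_m$ for one given set, which is a tail probability of a Gaussian quadratic form, also counts as one operation. Our algorithm uses such evaluations only to choose from its final list.

*Remark 1:* A field may have zero coefficients under one hypothesis. The model therefore includes a known signal in correlated noise, a random signal with any intensity profile in white or correlated noise, and a change in the Matérn parameters. □

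*Remark 2:* Maximizing the surrogate $\mathrm{KL}(H_1\|H_0)$ of [1] does not solve Problem 1, even approximately. Suppose that one of two sensors must be chosen, and that both are $\mathcal N(0,1)$ under $H_0$. Under $H_1$, let the first be $\mathcal N(0,\lambda)$ and the second $\mathcal N(\sqrt{\lambda/2},1)$. For large $\lambda$ the surrogate prefers the first. At fixed $\alpha$, its miss probability is of order $\lambda^{-1/2}$, while that of the second is $e^{-(1+o(1))\lambda/4}$. □

## III. COMPLEXITY OF SSNP IN MATÉRN FIELDS

We first identify two limits on what an algorithm can achieve.

*Theorem 1:* The following hold with $\alpha=1/2$, unit costs, exponential covariances, $d=2$ and $\Delta=n^{O(1)}$.

(a) For $q=1$, it is NP-hard to approximate $P_m^*$ within a factor $2^n$.

(b) If $q$ is part of the input, it is NP-hard to distinguish $P_m^*\le e^{-n}$ from $P_m^*\ge0.45$. Under the Exponential Time Hypothesis (ETH), there is $c_0>0$ such that this cannot be done in time $\exp(O((q\log n\Delta)^{c_0}))$. □

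*Proof:* Both constructions have $\Sigma_0=\Sigma_1=\Sigma$. Then $P_m(S,1/2)=\Phi(-\sqrt{f(S)})$ with $f(S)=\theta_S^T\Sigma_S^{-1}\theta_S$, as in [1].

(a) The independent set problem is NP-hard on graphs whose vertices are points of $\mathbb Z^2$, with two points adjacent when their distance is at most $\sqrt2$ [15]. Put a sensor at each vertex. Take $\kappa=10\log n$, unit coefficients, $\tau=0$, $\theta=n^9\mathbf 1$ and budget $k$.

Write $\Sigma_S=I+F$. The entries of $F$ lie in $[n^{-15},n^{-10}]$ for adjacent pairs and in $[0,n^{-20}]$ otherwise. We have

$$n^{-18}f(S)=|S|-\mathbf 1^TF\mathbf 1+\mathbf 1^TF(I+F)^{-1}F\mathbf 1,$$

and the last term lies in $[0,2n^{-17}]$. The right side is at least $k-n^{-18}$ for an independent set of size $k$. It is at most $k-2n^{-15}+2n^{-17}$ for every other feasible set. The gap in $f$ is thus at least $n^3$. Since $e^{y^2/2}\Phi(-y)$ decreases on $y\ge0$, the miss probabilities differ by a factor of at least $e^{n^3/2}>2^n$.

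(b) We adapt the classical reduction from exact cover to sparse approximation [16]. Take $n-1\ge k$ distinct triples on $q=3k$ elements, and give each element a field with $\kappa=1$. Each triple gives a sensor with zero mean that measures the sum of its three fields. One reference sensor measures the sum of all fields and has mean shift $0.1$. Space the sensors equally on a segment of length $n^{-4}$, and take $\tau=n^{-2}$ and budget $k+1$.

If $S$ omits the reference, then $f(S)=0$. Otherwise, $f(S)$ is $0.01$ divided by the conditional variance of the reference given the other selected sensors. An exact cover makes this variance at most $7n^{-3}$, so $P_m^*\le e^{-n}$ for large $n$. If there is no exact cover, some field is seen only by the reference. The variance is then at least one, and $P_m^*\ge\Phi(-0.1)>0.45$.

Finally, $n\le q^3+1$, and ETH excludes time $\exp(O(q^{c_1}))$ for exact cover for some $c_1>0$. ■

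## IV. AN APPROXIMATION SCHEME

Theorem 1(a) suggests measuring the loss in the exponent of the miss probability. In that sense, SSNP can be solved to any accuracy.

*Theorem 2:* Fix $d$ and $\bar\nu$. There is $c=c(d,\bar\nu)$ such that the following holds for all fixed $\varepsilon\in(0,1)$ and $\alpha_0\in(0,1/2)$. Under Assumption 1, a deterministic algorithm computes a list $\mathcal L$ of feasible sets in time

$$\exp\big(O((q\log n\Delta)^c)\big),$$

where the implied constant also depends on $\varepsilon$ and $\alpha_0$. For every feasible $S$, there is one $\hat S\in\mathcal L$ with all of the following properties.

(a) $P_m(\hat S,\alpha)\le e^\varepsilon P_m(S,\alpha)^{1-\varepsilon}$ for all $\alpha\in[\alpha_0,1-\alpha_0]$.

(b) If a test on $S$ has false-alarm and miss probabilities $(\alpha,\beta)$, then some test on $\hat S$ has these probabilities at most $(e^\varepsilon\alpha^{1-\varepsilon},e^\varepsilon\beta^{1-\varepsilon})$.

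(c) In both directions, the KL distances satisfy $\mathrm{KL}(\hat S)\ge(1-\varepsilon)\mathrm{KL}(S)-\varepsilon$.

In particular, for $\alpha\in[\alpha_0,1-\alpha_0]$, the best member of $\mathcal L$ has miss probability at most $e^\varepsilon(P_m^*)^{1-\varepsilon}$. □

We first reduce the theorem to approximating one function of a real variable. We then show that thinning nearly preserves this function, and that thinned sets can be searched by dynamic programming.

### A. From the Chernoff function to the error probabilities

For distributions $P_0,P_1$ with densities $p_0,p_1$, define

$$L=\log\frac{p_1}{p_0},\qquad b(s)=-\log\int p_0^{1-s}p_1^s,\qquad 0\le s\le1 .$$

We call $b\ge0$ the *Chernoff function*. Let $b_S$ be the Chernoff function of $X_S$, and put $\Gamma_u=u\Sigma_0+(1-u)\Sigma_1$. Gaussian integration gives

$$2b_S(s)=s(1-s)\,\theta_S^T\Gamma_{s,S}^{-1}\theta_S+\log\det\Gamma_{s,S}-s\log\det\Sigma_{0,S}-(1-s)\log\det\Sigma_{1,S}. \tag{2}$$

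We will use the Carbery-Wright inequality [17]. If $Y$ is a nonzero polynomial of degree at most two in a standard Gaussian vector, then $P(|Y|\le1)\le C(\mathbb EY^2)^{-1/4}$, with $C$ absolute.

*Lemma 1:* Given $\varepsilon$ and $\alpha_0$, there is $\delta>0$ with the following property. Suppose that two pairs of nondegenerate Gaussian distributions, of any dimensions, have Chernoff functions satisfying

$$|\hat b(s)-b(s)|\le\delta(1+b(s)),\qquad 0\le s\le 1. \tag{3}$$

Then (a) and (b) of Theorem 2 hold, with the two pairs in place of $S$ and $\hat S$. □

*Proof:* Hats mark quantities of the second pair. For $\delta\le1/2$, (3) gives $|e^{-\hat b}-e^{-b}|\le C\delta$.

For $0<t\le1/2$, consider $U=e^{tL}$ under $P_0$ and $\hat U=e^{t\hat L}$ under $\hat P_0$. Both have second moment at most one. Since $\mathbb EU^y=e^{-b(ty)}$, their moments of each order $y\in(0,2)$ differ by at most $C\delta$. We claim that for every $\delta_1>0$ there is $\delta$, independent of $t$ and of the pairs, such that

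$$|\mathbb E\varphi(U)-\mathbb E\varphi(\hat U)|\le\delta_1\quad\text{for all 1-Lipschitz }\varphi\text{ with }|\varphi|\le1. \tag{4}$$

Otherwise, tightness gives two distinct weak limits on $[0,\infty)$. By uniform integrability, they have the same moments of all orders in $(0,2)$. By analyticity, their Mellin transforms agree on the line $\operatorname{Re}y=1$. The limits then agree on $(0,\infty)$, and hence also at zero. This is a contradiction.

*Part (a).* Let $e^{-B}$ be the optimal miss probability of the first pair at level $\alpha$. Let $B_0\ge2$ be large in terms of $\varepsilon$ and $\alpha_0$.

Suppose first that $B\le B_0$. Lagrange duality gives

$$e^{-B}=\max_{0\le\lambda\le1/\alpha_0}\big(\mathbb E_0\min(e^L,\lambda)-\lambda\alpha\big),$$

and likewise for the second pair. By (4) with $t=1/2$, the two optimal miss probabilities differ by at most $\varepsilon e^{-B_0}$ when $\delta$ is small. This proves (a) in this case.

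Now suppose that $B>B_0$, and put $Y=L/B$. Splitting according to the decision of the optimal test gives $P_0(L>y)\le\alpha+e^{-y-B}$ for every $y$. Therefore

$$P_0(Y>-1+\varepsilon/4)\le\alpha+e^{-\varepsilon B/4}.$$

We claim that, for some $c_2=c_2(\varepsilon,\alpha_0)\in(0,\alpha_0/2)$,

$$P_0(Y>-1+\varepsilon/2)\le\alpha-c_2. \tag{5}$$

Suppose not. Then the interval $I=(-1+\varepsilon/4,-1+\varepsilon/2]$ has probability at most $c_2+e^{-\varepsilon B/4}$, and each side of it has probability at least $\alpha_0/2$. Since $P_0(Y>1)\le e^{-B}$, we get $P_0(|Y|\le1)\ge\alpha_0/4$. The Carbery-Wright inequality now gives $\mathbb EY^2\le C\alpha_0^{-4}$.

In standard Gaussian coordinates, $\nabla Y$ is affine, so $\mathbb E|\nabla Y|^4\le C(\mathbb EY^2)^2$. Apply the Gaussian Poincaré inequality to $Y$ clipped to $I$, and then the Cauchy-Schwarz inequality:

$$(\alpha_0\varepsilon/8)^2\le\mathbb E\big[|\nabla Y|^2\,1\{Y\in I\}\big]\le C\alpha_0^{-4}\sqrt{P_0(Y\in I)} .$$

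This fails for small $c_2$ and large $B_0$, which proves (5).

By (4) with $t=1/B$ and a piecewise linear $\varphi$, inequality (5) implies $\hat P_0(\hat L>-(1-\varepsilon)B)\le\alpha$ for small $\delta$. The test with this threshold has miss probability at most $e^{-(1-\varepsilon)B}$.

*Part (b).* Write $\alpha=e^{-A}$ and $\beta=e^{-B}$. If $\min(A,B)\le\varepsilon$, a constant decision suffices. Let $A_0$ be large in terms of $\varepsilon$. If $\varepsilon<\min(A,B)\le A_0$, apply part (a), exchanging the hypotheses if necessary. It remains to treat finite $A,B>A_0$.

Under the density proportional to $p_0^{1-s}p_1^s$, the variable $L$ has mean $\bar L(s)=-b'(s)$ and variance $V(s)=-b''(s)$. We have

$$s^2(1-s)^2V(s)\le b(s)/2. \tag{6}$$

To verify this, diagonalize the two covariances simultaneously. Consider a coordinate with variances $1$ and $\lambda$, and put $u=s/(s+(1-s)\lambda)$. Its covariance term contributes $(u-s)^2/2$ to the left side of (6). It contributes $\frac12\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(u))\ge(u-s)^2$ to $b$. Its mean term contributes $2u(1-u)\le1/2$ times as much to the left side as to $b$.

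Put $\gamma=A-B$ and $W(s)=2\sqrt{V(s)}$. Every test satisfies $e^\gamma\alpha+\beta\ge\int\min(e^\gamma p_0,p_1)$. A change of measure and Chebyshev's inequality give

$$b(s)\ge(1-s)A+sB-\psi(s)-1, \tag{7}$$

where

$$\psi(s)=\max_{|y-\bar L(s)|\le W(s)}\max\{s(y-\gamma),\,(1-s)(\gamma-y)\}.$$

We choose $s$ so that $\psi(s)\le4s(1-s)W(s)$. If $|\bar L(1/2)-\gamma|\le W(1/2)$, take $s=1/2$.

Suppose instead that $\bar L(1/2)-W(1/2)>\gamma$. We must have $\bar L(0)-W(0)<\gamma$, since otherwise (7) at $s=0$ would give $A\le1$. Hence some $s\in(0,1/2)$ has $\bar L(s)-W(s)=\gamma$, and there $\psi(s)=2sW(s)$. The remaining case is symmetric.

For this $s$, (6) gives $\psi(s)\le6\sqrt{b(s)}$. If $A_0$ is large and $\delta$ is small, (7) and (3) then give

$$\hat b(s)\ge(1-\varepsilon)\big((1-s)A+sB\big).$$

By Markov's inequality, the test $\hat L>(1-\varepsilon)\gamma$ has error probabilities at most $e^{-(1-\varepsilon)A}$ and $e^{-(1-\varepsilon)B}$. ■

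We next express $b_S$ through quantities that each involve only one inverse covariance. Put $\Xi=\Sigma_0-\Sigma_1$ and

$$f_S(u)=\theta_S^T\Gamma_{u,S}^{-1}\theta_S,\qquad v_S(u)=\operatorname{tr}\big[(\Gamma_{u,S}^{-1}\Xi_S)^2\big].$$

The second derivative of $\log\det\Gamma_{u,S}$ is $-v_S(u)$. Integrating twice in (2) gives

$$r_S(s)\triangleq\frac{b_S(s)}{s(1-s)}=\frac12f_S(s)+\frac12\int_0^1\min\Big(\frac us,\frac{1-u}{1-s}\Big)v_S(u)\,du. \tag{8}$$

The limits $r_S(0)$ and $r_S(1)$ are $\mathrm{KL}(H_0\|H_1)$ and $\mathrm{KL}(H_1\|H_0)$ for $X_S$.

Fix a small $\delta>0$, and define

$$N=nq\Delta/\delta,\qquad \Lambda=(q/\delta)\log N .$$

All eigenvalues of all $\Gamma_{u,S}$ lie between $N^{-1}$ and $N^{O(1)}$. Let $\mathcal G$ be a grid from $N^{-C_1}$ to $1-N^{-C_1}$ whose spacing in the variable $\log(u/(1-u))$ is at most $\delta$. We may take $|\mathcal G|=O(\Lambda)$. For a large constant $C_1$, the grid has two properties.

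**(G1)** For each $u\in[0,1]$ there is $u'\in\mathcal G$ such that, for all $S$, the values $f_S(u),v_S(u)$ are within a factor $e^{2\delta}$ of $f_S(u'),v_S(u')$.

**(G2)** For each $s\in[0,1]$ there is $s'\in\mathcal G$ such that $|r_S(s)-r_S(s')|\le2\delta(1+r_S(s))$ for all $S$.

For (G1), the nearest grid point satisfies $e^{-\delta}\Gamma_{u'}\preceq\Gamma_u\preceq e^\delta\Gamma_{u'}$, and both quantities are monotone in the inverse covariance. For (G2), between consecutive grid points both $f_S$ and the weight in (8) change by a factor of at most $e^\delta$. On the two end intervals, (8) changes by at most $N^{O(1)-C_1}\le\delta$.

### B. Thinning a sensor set

Call $\Gamma$ a *field covariance* if it is positive definite and its quadratic form is

$$\|w\|_\Gamma^2=\sum_l c_l\int\Big|\sum_i a_{l,i}w_ie^{\mathrm i\xi\cdot x_i}\Big|^2(\kappa_l^2+|\xi|^2)^{-\sigma_l}d\xi+\sum_i\tau_i^2w_i^2, \tag{9}$$

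with at most $2q$ Matérn terms of smoothness at most $\bar\nu$. Every $\Gamma_u$ is a field covariance.

For $t>0$, define the norm $\|w\|_{\Gamma,t}\le\|w\|_\Gamma$ by replacing each $\kappa_l^2$ in (9) with $\kappa_l^2+t^{-2}$, keeping $c_l$ unchanged. This norm discounts correlations at distances beyond $t$. Let $m=\lfloor\bar\nu+d/2\rfloor+1$, and define the *moment vector*

$$M_\Gamma w=\Big(\sum_i a_{l,i}w_ix_i^\mu\Big)_{l,\ |\mu|<m}.$$

Its dimension is at most some integer $D=O(q)$.

For a function $\chi$, let $\chi w$ have entries $\chi(x_i)w_i$. Let $\mathcal Z=(t/\sqrt d)\mathbb Z^d$. For $z\in\mathcal Z$, let $\zeta_z(x)=\zeta((x-z)/t)$, where $\zeta$ is a fixed smooth function that equals one on $B(0,2)$ and is supported in $B(0,3)$. The next lemma is proved in the Appendix.

*Lemma 2:* Let $\Gamma$ be a field covariance and $t>0$.

(a) If each $\chi_z$ is smooth and supported in $B(z,3t)$, with $|\partial^\mu\chi_z|\le Yt^{-|\mu|}$ for $|\mu|\le m$, then

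$$\sum_{z\in\mathcal Z}\|\chi_zw\|_{\Gamma,t}^2\le CY^2\|w\|_{\Gamma,t}^2 .$$

(b) If each $y_z$ is supported on the sensors in $B(z,2t)$ and $M_\Gamma y_z=0$, then

$$\Big\|\sum_{z\in\mathcal Z}y_z\Big\|_\Gamma^2\le C\sum_{z\in\mathcal Z}\|y_z\|_{\Gamma,t}^2 .$$

□

A *$\rho$-chain* is a sequence of sensors in which consecutive locations are at distance at most $\rho$. The following is our main structural result.

*Lemma 3:* Let $S$ be a sensor set. For $g=1,\dots,G$, let $\|\cdot\|_g$ be the norm of a field covariance, and let $\mathcal F_g$ be a finite family of vectors in $\mathbb R^S$. Given $J$ scales and $\delta\in(0,1)$, there is $S'\subseteq S$ with the following properties, where $1/\eta=(2qGJ/\delta)^{O(1)}$.

(a) For each given scale $\rho$, every $\rho$-chain in $S'$ has diameter at most $\rho/\eta$.

(b) For each $g$,

$$\sum_{w\in\mathcal F_g}\ \min_{w'\in\mathbb R^{S'}}\|w-w'\|_g^2\le\delta\sum_{w\in\mathcal F_g}\|w\|_g^2 .$$

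□

*Proof:* It suffices to treat one scale $\rho$, and to replace each $w$ with a vector $w'$ on the remaining sensors so that

$$\sum_{w\in\mathcal F_g}\|w'-w\|_g^2\le\frac{\delta}{4J^2}\sum_{w\in\mathcal F_g}\|w\|_g^2\quad\text{for each }g. \tag{10}$$

Indeed, we can then treat the scales in turn. Property (a) passes to subsets. Property (b) follows from the triangle inequality and $(1+\sqrt\delta/(2J))^J-1\le\sqrt\delta$.

Discard zero families, and normalize the others so that $\sum_{w\in\mathcal F_g}\|w\|_g^2=1$. Put $R=2DG$ and $t=6R\rho$.

*Step 1: emptying one shell.* Fix $z\in\mathcal Z$. Divide $\{t<|x-z|<2t\}$ into $R$ concentric shells of width $6\rho$. Call the middle third of a shell its *core*.

Let $V_k$ be the space of vectors supported on the current sensors in shell $k$. Equip it with $\|\cdot\|_{g,t}$, and let $M_{g,k}$ be the restriction of the moment map to this space. Define the positive semi-definite matrices

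$$\mathcal I_{g,k}=M_{g,k}M_{g,k}^*,\qquad \mathcal I_g=\sum_k\mathcal I_{g,k},$$

where the star denotes the adjoint. With $+$ denoting the pseudoinverse,

$$\sum_k\sum_g\operatorname{tr}(\mathcal I_g^+\mathcal I_{g,k})\le DG .$$

Hence some shell $k$ has $\operatorname{tr}(\mathcal I_g^+\mathcal I_{g,k})\le1/2$ for every $g$. For this shell,

$$\mathcal I_{g,k}\preceq\sum_{k'\ne k}\mathcal I_{g,k'}\quad\text{for every }g. \tag{11}$$

Consider the images, under the moment map, of the unit balls of $V_k$ and of the orthogonal sum $\bigoplus_{k'\ne k}V_{k'}$. Inequality (11) compares their support functions, so the first image lies in the second. Thus every $y\in V_k$ has the same moments as some $\sum_{k'\ne k}y_{k'}$, where $y_{k'}\in V_{k'}$ and $\sum_{k'}\|y_{k'}\|_{g,t}^2\le\|y\|_{g,t}^2$.

Choose a smooth $\chi$ that is supported in shell $k$, equals one on its core, and satisfies $|\partial^\mu\chi|\le C(R/t)^{|\mu|}$ for $|\mu|\le m$. Given $w$ on the current sensors, take $y=\chi w=\chi\zeta_zw$ and set

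$$y_z=-y+\sum_{k'\ne k}y_{k'}.$$

Then $y_z$ has zero moments, and $w+y_z$ vanishes on the core. Lemma 2(a) gives

$$\|y_z\|_{g,t}\le(1+\sqrt R)\|\chi\zeta_zw\|_{g,t}\le CR^{m+1/2}\|\zeta_zw\|_{g,t}. \tag{12}$$

The chosen shell is the same for all $g$ and all $w$.

*Step 2: choosing where to empty shells.* Let $\ell>t$ be a length to be fixed below. Consider the hyperplanes on which some coordinate is congruent to $a$ modulo $\ell$, where $a$ is uniform in $[0,\ell)$. Let $\mathcal Z_a$ consist of the points of $\mathcal Z$ within distance $t$ of these hyperplanes. Define

$$e_g(w)=\sum_{z\in\mathcal Z_a}\|\zeta_zw\|_{g,t}^2 .$$

Each $z$ belongs to $\mathcal Z_a$ with probability at most $2dt/\ell$. By Lemma 2(a), we can fix $a$ so that

$$\sum_g\sum_{w\in\mathcal F_g}e_g(w)\le CGt/\ell. \tag{13}$$

Split $\mathcal Z_a$ into $O(1)$ classes such that the balls $B(z,2t)$ within each class are disjoint. Process the classes in turn. For each $z$ in the class, apply Step 1 to the current sensors and vectors. Add the corrections $y_z$, and delete the sensors in the chosen cores. Corrections use only current sensors, so a deleted sensor never returns.

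Let $w^{(j)}$ be the vector after $j$ classes. Lemma 2(b), inequality (12) and Lemma 2(a) give

$$\|w^{(j+1)}-w^{(j)}\|_g^2\le CR^{2m+1}e_g(w^{(j)})\le CR^{2m+1}\big(e_g(w)+\|w^{(j)}-w\|_g^2\big).$$

There are $O(1)$ classes, so the final vector satisfies $\|w'-w\|_g^2\le R^{O(1)}e_g(w)$. By (13), inequality (10) holds for a choice $\ell=t\,R^{O(1)}GJ^2/\delta$.

*Step 3: separation.* An empty core has width $2\rho$, so no $\rho$-chain crosses it. If a chain has a point enclosed by such a core, its diameter is at most $4t$.

Every point within $t/2$ of a hyperplane is within $t/2$ of some $z\in\mathcal Z_a$, and is therefore enclosed by a core. A chain with no enclosed point thus stays farther than $t/2\ge\rho$ from all the hyperplanes. It lies in one grid cell and has diameter at most $\sqrt d\,\ell$. This proves (a). ■

*Lemma 4:* Given a sensor set $S$ and $O(\log N)$ scales, there is $S'\subseteq S$ that satisfies Lemma 3(a) with $1/\eta=\Lambda^{O(1)}$, and

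$$(1-O(\delta))\,r_S(s)\le r_{S'}(s)\le r_S(s),\qquad 0\le s\le1 .$$

□

*Proof:* For $u\in\mathcal G$, write $\Gamma=\Gamma_{u,S}$ and $\hat\Xi=\Gamma^{-1/2}\Xi_S\Gamma^{-1/2}$. Apply Lemma 3 with two families for each $u$, both in the norm $\|\cdot\|_\Gamma$. One is the single vector $\Gamma^{-1}\theta_S$. The other consists of the columns of $\Gamma^{-1/2}\hat\Xi$. Their total squared norms are $f_S(u)$ and $v_S(u)$, respectively.

Let $\Pi$ be the orthogonal projection onto $\Gamma^{1/2}\mathbb R^{S'}$. Then

$$f_{S'}(u)=|\Pi\Gamma^{-1/2}\theta_S|^2,\qquad v_{S'}(u)=\|\Pi\hat\Xi\Pi\|_F^2\ge\|\hat\Xi\|_F^2-2\|(I-\Pi)\hat\Xi\|_F^2 .$$

Lemma 3(b) gives $f_{S'}(u)\ge(1-\delta)f_S(u)$ and $v_{S'}(u)\ge(1-2\delta)v_S(u)$ on $\mathcal G$. By (G1), the same bounds hold for all $u$ with factor $1-O(\delta)$. The projection formulas also show that $f_{S'}\le f_S$ and $v_{S'}\le v_S$ for all $u$. The result follows from (8). ■

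### C. Searching the thinned sets

Let $\ell_j=2^j/(22d\Delta)$ for $j=0,\dots,J$, where $J=O(\log N)$ is the first index with $\ell_J\ge\Delta$. Use nested grids of half-open cubes of side $\ell_j$, which we call *$j$-cubes*. We need the following terms.

- Two $j$-cubes are *close* if their centers are within distance $20d\ell_j$.
- The *$j$-footprint* of a sensor set is the collection of $j$-cubes that it meets.
- Two sets are *$j$-apart* if no cube in one footprint is close to a cube in the other.
- The *$j$-clusters* of a set are its parts lying in the connected components of its $j$-footprint under closeness.
- A set is *$j$-small* if the centers of its footprint cubes are within distance $50d\ell_j/\eta$ of each other.

Close cubes have close parents, so the clusters are nested. The $0$-clusters are single sensors, and a nonempty set has one $J$-cluster. If Lemma 3(a) holds at the scales $21d\ell_j$, then every $(j+1)$-cluster is $j$-small.

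Put $\gamma=N^{-C_2}$ for a large constant $C_2$, and $p=\lceil\log_2(1/\gamma)\rceil$. For a $j$-small set $T$, form a matrix $B_T$ whose rows are indexed by $T$. Its columns are $\theta_T$ and the vectors

$$i\mapsto a_{h,l,i}\,1\{x_i\in Q\}\Big(\frac{x_i-c_Q}{\ell_j}\Big)^\mu .$$

Here $h\in\{0,1\}$, $l\le q$, $|\mu|\le p$, and $Q$ ranges over the footprint cubes, with centers $c_Q$.

The *$j$-signature* of $T$ consists of its $j$-footprint together with

$$\log\det\Gamma_{u,T}\quad\text{and}\quad B_T^T\Gamma_{u,T}^{-1}B_T,\qquad u\in\mathcal G\cup\{0,1\},$$

with all entries rounded to multiples of $\gamma$. There are at most $n\,2^{\Lambda^{O(1)}}$ footprints of $j$-small sets. A signature contains $\Lambda^{O(1)}$ numbers, each bounded by $N^{O(1)}$. There are therefore $\exp(\Lambda^{O(1)})$ signatures.

*Lemma 5:* Suppose that $T$ and $\hat T$ have the same $j$-signature, and that $U$ is $j$-apart from them. If $C_2$ is large enough, then

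$$|r_{T\cup U}(s)-r_{\hat T\cup U}(s)|\le\delta/(nJ)\quad\text{for all }s\in\mathcal G .$$

□

*Proof:* The identity

$$(\kappa^2+|\xi|^2)^{-\sigma}=\mathrm{const}\cdot\int_0^\infty y^{\sigma-1}e^{-y(\kappa^2+|\xi|^2)}\,dy$$

shows that each Matérn kernel has the form $K_l(x)=\int e^{-a|x|^2}\,d\pi_l(a)$ for a probability measure $\pi_l$ on $(0,\infty)$.

Let $Q$ be a footprint cube of $T$, and let $k\in U$. Then $|c_Q-x_k|\ge19d\ell_j$. On the complex polydisc of radius $4\ell_j$ about $c_Q$, the sum of the squared coordinates of $x-x_k$ has positive real part. Hence $K_l(x-x_k)$ is holomorphic there and bounded by one.

By Cauchy's estimates, its Taylor coefficient at $((x-c_Q)/\ell_j)^\mu$ has modulus at most $4^{-|\mu|}$. Truncation at degree $p$ has error at most $2^d4^{-p}$ on $Q$. For each $u$, the cross-covariance is consequently

$$\Gamma_u[T,U]=B_TY+\text{error}.$$

The matrix $Y$ depends only on $u$, $U$ and the footprint. Its entries are bounded by $N^{O(1)}$, and the entries of the error by $\gamma N^{O(1)}$.

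Consider the Schur complement and residual

$$\Psi_T=\Gamma_{u,U}-\Gamma_u[U,T]\,\Gamma_{u,T}^{-1}\,\Gamma_u[T,U],\qquad y_T=\theta_U-\Gamma_u[U,T]\,\Gamma_{u,T}^{-1}\theta_T .$$

Up to an error $\gamma(pN)^{O(1)}$, both are determined by $u$, $U$ and the signature. We also have $\Psi_T\succeq\Delta^{-1}I$ and

$$\log\det\Gamma_{u,T\cup U}=\log\det\Gamma_{u,T}+\log\det\Psi_T,\qquad f_{T\cup U}(u)=f_T(u)+y_T^T\Psi_T^{-1}y_T .$$

By (2), replacing $T$ with $\hat T$ changes $b(s)$ by at most $\gamma(pN)^{O(1)}$. On $\mathcal G$ we have $s(1-s)\ge N^{-C_1}/2$, so a large $C_2$ proves the claim. ■

*Algorithm 1:* Let $\mathcal L_0$ contain the empty set and all single sensors. For $j=0,\dots,J-1$, do the following.

1. Set $\mathcal T_0=\{\emptyset\}$.
2. For $k=1,\dots,n$, form all $j$-small unions $T\cup T'$ in which $T\in\mathcal T_{k-1}$ and $T'\in\mathcal L_j$ are $j$-apart. Let $\mathcal T_k$ keep one union of least cost for each $j$-signature.
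3. Set $\mathcal L_{j+1}=\bigcup_{k=0}^n\mathcal T_k$.

Return the list $\mathcal L$ of feasible members of $\mathcal L_J$. □

*Proof of Theorem 2:* Every table has size $\exp(\Lambda^{O(1)})$. For fixed $\delta$, this gives the stated running time.

Let $S$ be feasible. Take $S'\subseteq S$ from Lemma 4, using the scales $21d\ell_j$. We transform $S'$ into a member of $\mathcal L_J$ without increasing its cost. At the start of stage $j$, we maintain two properties:

- The current set has the same $j$-footprint as $S'$.
- Each of its $j$-clusters belongs to $\mathcal L_j$.

Both hold at $j=0$.

At stage $j$, consider a $(j+1)$-cluster, consisting of $j$-clusters $T_1,\dots,T_k$. Add these one at a time. After the $i$th addition, replace the accumulated union with the member of $\mathcal T_i$ that has the same signature. This member exists because the union is $j$-small and its two parts are $j$-apart.

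Each replacement preserves the $j$-footprint and does not increase the cost. The rest of the current set is $j$-apart from the replaced part, so Lemma 5 applies. After all $(j+1)$-clusters have been treated, the two properties hold at stage $j+1$.

We finish with a feasible $\hat S\in\mathcal L_J$ after at most $nJ$ replacements. Hence $|r_{\hat S}-r_{S'}|\le\delta$ on $\mathcal G$. By (G2) and Lemma 4,

$$|r_{\hat S}(s)-r_S(s)|\le C\delta\,(1+r_S(s)),\qquad 0\le s\le1 .$$

For small $\delta$, the cases $s=0$ and $s=1$ give (c). Multiplying by $s(1-s)$ gives (3) with $C\delta$ in place of $\delta$. Lemma 1 then gives (a) and (b). ■

*Remark 3:* Part (b) and Jensen's inequality show that, for every prior, the Bayes errors satisfy $P_e(\hat S)\le e^\varepsilon P_e(S)^{1-\varepsilon}$. Part (c) applies to the KL problem of [1] in the model (1), without requiring a diagonal $\Sigma_0$ or equal costs. □

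*Remark 4:* The dependence of $\delta$ on $\varepsilon$ and $\alpha_0$ comes from a compactness argument and is not explicit. One may instead run Algorithm 1 with $\delta=1/\log n$. The running time keeps the same form, and the guarantees hold for all fixed $\varepsilon,\alpha_0$ once $n$ is large enough. The exponents are large, and we do not claim that the algorithm is practical. □

## V. CONCLUSIONS

For Matérn fields of bounded smoothness in fixed dimension, sensor selection can be carried out for the Neyman-Pearson error probabilities themselves, with unequal means, unequal covariances and arbitrary costs. The optimal miss exponent at a fixed false-alarm rate can be approached in quasi-polynomial time when the number of fields and the logarithm of the dynamic range are polylogarithmic. The loss in the exponent cannot be replaced by a constant factor in the probability unless NP has quasi-polynomial algorithms. Under ETH, exponential dependence on a power of the number of fields is also necessary. We have not determined whether polynomial time suffices when the number of fields is fixed.

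## APPENDIX

*Proof of Lemma 2:* Both claims are immediate for the diagonal term of (9), because the balls $B(z,3t)$ have bounded overlap. It therefore suffices to treat one Matérn term, with parameters $\kappa$ and $\sigma<m$. Identify $w$ with the signed measure having mass $a_iw_i$ at $x_i$.

For $\lambda>0$, let $H^\sigma_\lambda$ be the Hilbert space with squared norm $\int(\lambda^2+|\xi|^2)^\sigma|\hat\varphi|^2\,d\xi$. Up to a common constant, $\|w\|_\Gamma$ and $\|w\|_{\Gamma,t}$ are the dual norms of $H^\sigma_\kappa$ and $H^\sigma_\lambda$, where $\lambda^2=\kappa^2+t^{-2}$.

These spaces are weighted $L^2$ spaces in the Fourier variable. By interpolation with change of weight [18], an operator that is bounded at orders $0$ and $m$ is bounded at order $\sigma$, with at most the larger of the two bounds. The same holds for their $\ell^2$ sums. Uniformly in $\lambda$, the norm of $H^m_\lambda$ is equivalent to each of

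$$\lambda^m\|\varphi\|_2+\|\nabla^m\varphi\|_2\qquad\text{and}\qquad\sum_{j\le m}\lambda^{m-j}\|\nabla^j\varphi\|_2 .$$

(a) Consider the operator $(\varphi_z)\mapsto\sum_z\chi_z\varphi_z$. By bounded overlap, it has norm at most $CY$ from $\ell^2(L^2)$ to $L^2$. By the Leibniz rule and $t^{-1}\le\lambda$, the same bound holds from $\ell^2(H^m_\lambda)$ to $H^m_\lambda$. Interpolating and taking the adjoint proves (a).

(b) Let $P_z$ be the orthogonal projection in $L^2(B(z,3t))$ onto polynomials of degree less than $m$. The Bramble-Hilbert lemma [19] gives

$$\|\nabla^j(\varphi-P_z\varphi)\|_{L^2(B(z,3t))}\le Ct^{m-j}\|\nabla^m\varphi\|_{L^2(B(z,3t))},\qquad j\le m .$$

On the same ball, $\|\varphi-P_z\varphi\|_2\le\|\varphi\|_2$. Since $\lambda^m\le C(\kappa^m+t^{-m})$, the operator

$$\varphi\mapsto\big(\zeta_z(\varphi-P_z\varphi)\big)_z$$

has norm at most $C$ from $L^2$ to $\ell^2(L^2)$, and from $H^m_\kappa$ to $\ell^2(H^m_\lambda)$. It therefore has norm at most $C$ from $H^\sigma_\kappa$ to $\ell^2(H^\sigma_\lambda)$.

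The support and moment conditions on $y_z$ give

$$\Big\langle\sum_zy_z,\varphi\Big\rangle=\sum_z\big\langle y_z,\ \zeta_z(\varphi-P_z\varphi)\big\rangle .$$

The Cauchy-Schwarz inequality and duality prove (b). ■
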